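# Optimal Finite-Sample Guarantees for Randomized Experiments Using Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions from foundation models can make a randomized experiment more precise. De Bartolomeis et al. showed that their H-AIPW estimator is asymptotically as precise as the best combination of a fixed set of models. That guarantee concerns one distribution at a time and gives no bound at any given sample size. We construct an estimator that equals H-AIPW with probability tending to one and also has a sub-Gaussian error bound in finite samples. The bound is proportional to the standard deviation of the best combination. It needs no condition on the models beyond independence from the experiment, and it allows more models than participants. We then determine the minimax price of combining models. At a fixed confidence level, the squared error grows by a factor of order $k$ when competing with all combinations of $k$ models, and of order $\log k/\log\log k$ when competing with combinations that use one of them. At high confidence we find the exact constant: in a balanced experiment, the Gaussian constant $2$ is replaced by $1+\sqrt2$.

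## 1 Introduction

Recruiting participants is expensive, while asking a foundation model to predict their responses is cheap. De Bartolomeis et al. [1] proposed a way to use such predictions without trusting them. Their Hybrid Augmented Inverse Probability Weighting (H-AIPW) estimator combines the standard AIPW estimator with $k$ estimators built from foundation models. Their main theorem says that H-AIPW is asymptotically normal with the variance $V_{\lambda^\star}$ of the best combination, so in the limit it is at least as precise as each of its components.

However, the limit is taken with the distribution and the models held fixed. An actual experiment may involve many models, nearly collinear predictions, or a small subgroup that accounts for much of the variance. The theorem does not say how large the sample must be in these cases. Even for $k=0$, H-AIPW is a sample mean, whose error at confidence $1-\delta$ can be of order $\sqrt{V_{\lambda^\star}/(n\delta)}$ [11].

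How close can an estimator come to the best combination at a given sample size, for every distribution and every collection of models? We answer this question with three results.

- **A finite-sample guarantee (Theorem 1).** A guarded version of H-AIPW keeps the conclusion of [1]. With probability $1-\delta$, its error is also at most of order $\sqrt{V_{\lambda^\star}(k+\log(1/\delta))/n}$. It competes simultaneously with sparse combinations, and with the standard estimator at a cost that does not depend on $k$.
- **The optimal rate (Theorem 2).** We find the minimax error, up to constants, for competing with combinations of any $s$ of the $k$ models. For $s=k$ it shows that the bound above is optimal.
- **The exact constant (Theorem 3).** In a balanced experiment with oracle variance at most $v$, the minimax error at high confidence is asymptotic to $\sqrt{(1+\sqrt2)\,v\log(1/\delta)/n}$. We give the constant for every treatment probability.

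## 2 Related work

Our starting point is [1], which builds on AIPW estimation [2] and on optimal averaging of estimators [3].

**Combining predictions.** Shan et al. [4] and Chernozhukov et al. [5] prove asymptotic guarantees for aggregating a fixed number of predictors, for broad classes of estimands. Mani et al. [6] compute the finite-sample variance of power-tuned prediction-powered inference and show that learning the weight has a cost. Their results concern particular estimators, whereas our lower bounds apply to all estimators. Aradillas Fernández et al. [7] use star aggregation, whose excess prediction loss has an additive bound of order $(\log k)/n$.

**Finite-sample covariate adjustment.** Su et al. [8] analyze a decorrelated regression adjustment. Song [9] gives design-based bounds involving leverage and both potential outcomes. Qiu [10] proves Berry–Esseen bounds for AIPW intervals with bounded outcome models and higher moments. Our bounds depend on the distribution only through the oracle variance, so they vanish when that variance does. Under boundedness or design conditions, additive bounds can have a milder dependence on $k$. Theorem 2 shows that this is impossible from the variance alone.

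**Sub-Gaussian estimation.** A single mean with finite variance can be estimated with the Gaussian constant $2$ [11, 13]; see also [12, 14]. These results cover one AIPW score chosen in advance. Mourtada et al. [15] study regression with no assumptions on the covariates, but their target is prediction risk under a bounded conditional second moment. We are not aware of earlier results giving the rate in Theorem 2 or the constant in Theorem 3.

**Techniques.** Theorem 1 uses least trimmed squares [16], a trimming level of order $\log(1/\delta)$ as for the trimmed mean [17], Lepski's comparison principle [18], and the random deletion argument of Clarkson and Shor [19]. Theorem 2 uses exponential weights [20] and a reverse-time exchangeability argument, as in [21]. Theorem 3 combines Catoni's exponential inequalities [11] with estimation by pairwise tests [22] and barycentric spanners [23].

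## 3 Background on randomized experiments

We observe $n$ i.i.d. copies of $(X,A,Y)$, where $X$ are covariates, $A\in\{0,1\}$ is the treatment and $Y=Y(A)$. The potential outcomes are integrable. The target is the average treatment effect $\theta=\mathbb E[Y(1)-Y(0)]$.

**Assumption 1 (Randomization).** $A$ is independent of $(X,Y(0),Y(1))$, and the probabilities $\pi_a=\mathbb P(A=a)$ are known and positive.

This assumption holds throughout. We write $p=\min(\pi_0,\pi_1)$ and $\ell=\log(1/\delta)$. The letters $K$ and $c$ denote positive constants that depend only on $p$ and may change between occurrences.

### 3.1 Combinations of AIPW estimators

Let $\xi=A/\pi_1-(1-A)/\pi_0$. For an outcome model $h(x,a)$, put $\bar h(x)=\pi_0h(x,1)+\pi_1h(x,0)$. The AIPW score and its variance are

$$
\psi(h)=\xi\,(Y-\bar h(X)),\qquad V(h)=\mathbb E[(\psi(h)-\theta)^2]\in[0,\infty].
$$

The conditional mean of $\psi(h)$ given $(X,Y(0),Y(1))$ is $Y(1)-Y(0)$. In particular, $\mathbb E\psi(h)=\theta$ whenever $V(h)<\infty$.

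Let $f_0=\hat h$ be the standard outcome regression and let $f_1,\dots,f_k$ be foundation models. As in the theorem of [1], all are trained independently of the analyzed sample. In finite-sample statements we condition on them, and they may be arbitrary measurable functions.

For $0\le s\le k$, let $\Lambda_s$ be the set of vectors $\lambda=(\lambda_0,\dots,\lambda_k)$ that sum to one and have at most $s$ nonzero entries among $\lambda_1,\dots,\lambda_k$. Define

$$
f_\lambda=\sum_{j=0}^k\lambda_jf_j,\qquad V_\lambda=V(f_\lambda),\qquad V_s^\star=\inf_{\lambda\in\Lambda_s}V_\lambda,\qquad H_s=s\log(ek/s),
$$

with $H_0=0$. Thus $V_0^\star$ is the variance of the standard score, $V_1^\star\le\min_jV(f_j)$, and $V_k^\star$ is the variance of the best combination. The sequence $H_s$ is increasing, $H_s\ge s$, and $\binom ks\le e^{H_s}$.

### 3.2 The asymptotic guarantee

H-AIPW is $\hat\theta_{\rm H}=n^{-1}\sum_i\psi_i(f_{\hat\lambda})$, where $\hat\lambda\in\Lambda_k$ minimizes the sample variance of the scores.

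**Assumption 2 (Asymptotic setting of [1]).** The distribution, $k$ and $f_1,\dots,f_k$ are fixed. For a fixed $h^\dagger$ and both arms, $\|\hat h(\cdot,a)-h^\dagger(\cdot,a)\|_{L^2}\to0$ in probability. The covariance matrix $\Sigma$ of $(\psi(h^\dagger),\psi(f_1),\dots,\psi(f_k))$ is finite and nonsingular.

In this setting, and with a consistent sample covariance, the main theorem of [1] states that

$$
\sqrt n(\hat\theta_{\rm H}-\theta)\rightsquigarrow\mathcal N(0,V_{\lambda^\star}),\qquad V_{\lambda^\star}=\min_{\lambda\in\Lambda_k}\lambda^\top\Sigma\lambda\le\min_j\Sigma_{jj}. \tag{1}
$$

We use Assumption 2 only to recover (1).

## 4 Methodology

### 4.1 Guarded H-AIPW

H-AIPW minimizes $\sum_i(\psi_i(f_\lambda)-\vartheta)^2$ jointly over $\vartheta$ and $\lambda$. We solve the same problem after deleting a few observations, once for each sparsity level. Each solution gives an interval, and we move H-AIPW only if it falls outside one of these intervals.

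> **Algorithm 1 (Guarded H-AIPW).**
>
> **Input:** the data, the models, $\pi_1$, and $\delta\in(0,1)$.
>
> 1. Set $L=\log(5/\delta)$, $m=\lfloor3L\rfloor$ and $D_s=H_s+L$. Let $\bar s$ be the largest $s\le k$ with $128D_s\le p^2n$.
> 2. For $s=0,\dots,\bar s$, compute
> $$\hat\sigma_s^2=\min_{\vartheta\in\mathbb R,\ \lambda\in\Lambda_s,\ |T|=m}\ \frac1n\sum_{i\notin T}(\psi_i(f_\lambda)-\vartheta)^2.$$
> Let $\hat\theta_s$ be a minimizing $\vartheta$, with ties broken by a fixed measurable rule.
> 3. Let $I_s$ be the closed interval with center $\hat\theta_s$ and half-width $(64/p)\,\hat\sigma_s\sqrt{D_s/n}$.
> 4. Project $\hat\theta_{\rm H}$ onto $I_{\bar s}$, project the result onto $I_{\bar s-1}$, and continue down to $I_0$.
>
> **Return** the final value $\hat\theta_{\rm G}$.

**Finite-sample safety and asymptotic efficiency.** The algorithm needs no knowledge of any variance or of the best sparsity level.

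**Theorem 1 (Behavior of guarded H-AIPW).**

(i) *Suppose $128L\le p^2n$. For every distribution and all models, with probability at least $1-\delta$,*

$$
|\hat\theta_{\rm G}-\theta|\le\frac{200}{p}\,\min_{0\le s\le\bar s}\sqrt{\frac{V_s^\star\,\big(H_s+\log(5/\delta)\big)}{n}}.
$$

(ii) *Under Assumption 2, let $\delta\to0$ with $\log(1/\delta)=o(n)$. Then $\mathbb P(\hat\theta_{\rm G}=\hat\theta_{\rm H})\to1$, and (1) holds for $\hat\theta_{\rm G}$.*

The proof is in Appendix A.2. The term $s=0$ gives safety relative to the standard estimator, however many models are added. The term $s=1$ competes with the best single model, even when $k$ is exponential in $n$. The term $s=k$, where $H_k=k$, is the finite-sample counterpart of (1).

No condition on the models is needed because two scores always differ by $\xi$ times a function of $X$. Randomization balances all such functions in a low-dimensional space. Lemma 2 shows that this balance survives the deletion of any $m$ observations, at a cost of order $m$ with no factor $\log n$.

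## 5 The price of combining models

Fix $v>0$. For given models, consider all distributions such that $V_\lambda\le v$ for some $\lambda\in\Lambda_s$. Take the infimum of the radii $r$ for which some estimator satisfies $\mathbb P(|\hat\theta-\theta|>r)\le\delta$ under all these distributions. The *minimax radius* $r_s$ is the supremum of this quantity over covariate spaces and models. The estimator may use the models, $v$, $s$ and $\delta$.

The case $s=0$ describes an oracle who is told which combination to use. This is ordinary mean estimation, for which [11] gives

$$
r_0=(1+o(1))\sqrt{2v\ell/n}\qquad\text{when }\ell\to\infty\text{ and }\ell=o(n). \tag{2}
$$

### 5.1 The optimal rate

**Theorem 2 (Minimax rate).** *There is $c>0$ such that, if $1\le s\le k$, $\delta\le1/10$ and $H_s+\ell\le cn$, then*

$$
r_s^2\asymp\frac vn\left(\ell+s+\frac{H_s}{\log(e+H_s/\ell)}\right).
$$

*All constants depend only on $p$.*

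The proof is in Appendix A.3. Theorem 1 is therefore optimal in order whenever $H_s=O(s+\ell)$. This includes the benchmark $s=k$ of [1], where $r_k^2\asymp v(k+\ell)/n$.

For sparse combinations, the price is smaller than the usual complexity $H_s$. At fixed $\delta$ it has order $\log k/\log\log k$ for $s=1$. It has order $s$, with no logarithm, when $s\asymp k^a$ for a fixed $a\in(0,1)$. The estimator that attains these rates adjusts each outcome with the whole distribution of the candidate predictions, rather than with a single prediction.

### 5.2 The exact constant

Define

$$
C_\pi=\frac{1}{2\sqrt{1-p}\,\big(1-\sqrt{1-p}\big)}.
$$

**Theorem 3 (Exact minimax constant).** *Fix $p$, and let $1\le s\le k$. If $\ell\to\infty$, $\ell=o(n)$ and $s\log(k\ell)=o(\ell)$, then*

$$
r_s=(1+o(1))\sqrt{\frac{C_\pi\,v\,\log(1/\delta)}{n}}.
$$

*The lower bound already holds for $k=1$, over distributions with $\min\{V(f_0),V(f_1)\}\le v$.*

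The proof is in Appendix A.4. We have $C_\pi=1+\sqrt2$ for a balanced experiment, $C_\pi\approx3.34$ for a $2{:}1$ allocation, and $C_\pi\sim1/p$ as $p\to0$. The constant always exceeds the value $2$ in (2). In this regime, matching the oracle's worst-case guarantee in a balanced experiment takes about $21\%$ more participants. The price is incurred with the first foundation model and stays the same throughout the stated range of $s$ and $k$.

The lower bounds in Theorems 2 and 3 are consistent with (1). Each hard distribution has bounded outcomes, but it places the treatment effect on a subgroup whose probability depends on $n$.

## 6 Conclusion

We have strengthened the asymptotic guarantee for H-AIPW to one that holds in finite samples for arbitrary models. We have also determined the optimal rate and the exact high-confidence constant for combining models.

Several limitations remain. The numerical constants in Theorem 1 are conservative, and we do not give polynomial-time algorithms. The estimators behind Theorems 2 and 3 use $v$ and $s$. Algorithm 1 does not, but its bound can exceed the minimax rate by a factor of order $\sqrt{\log(e+H_s/\ell)}$. Finally, the error bounds give finite-sample confidence intervals only when a variance bound is available; some such restriction is unavoidable [24].

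## Appendix A: Proofs

We write $\|x\|_T$ for the Euclidean norm of the coordinates of $x$ in $T$, $\xi g$ for the coordinatewise product, and $a\wedge b=\min(a,b)$. We often use

$$
\frac1{1-p}\le|\xi|\le\frac1p,\qquad \xi\,(A-\pi_0)=1,\qquad\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac1{\pi_0\pi_1}.
$$

### A.1 Two concentration lemmas

**Lemma 1 (Truncation).** *Let $z_1,\dots,z_n$ be i.i.d. with $n\mathbb Ez_1^2\le b$, and let $t>0$. With probability at least $1-3e^{-t}$,*

$$
\sum_i(1\wedge z_i^2)\le2b+t,\qquad\Big|\sum_iz_i1\{|z_i|\le1\}-n\mathbb Ez_1\Big|\le b+t.
$$

*Proof.* We have $e^x\le1+2x$ on $[0,1]$, and $\exp(z1\{|z|\le1\})\le1+z+z^2$ on $\mathbb R$. Apply the first inequality to $1\wedge z_i^2$ and the second to $\pm z_i$. Independence and Markov's inequality give the three tail bounds. ∎

**Lemma 2 (Balance after deletion).** *Let $E\subset\mathbb R^n$ be a subspace of dimension at most $q$, determined by the covariates. Let $m\ge0$ be an integer, $t>0$, and $\kappa>0$ with $2(q+m+t)/p^2\le\kappa^2\le n/8$. Given the covariates, the following holds with probability at least $1-e^{-t}$. For all $g\in E$, $|S|\le m$ and $\Delta\in\mathbb R$, with $w=\Delta\mathbf 1+\xi g$,*

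$$
\Big|\sum_{i\notin S}\xi_ig_i\Big|\le\kappa\|\xi g\|_{S^c},\qquad n|\Delta|\le4\Big|\sum_{i\notin S}w_i\Big|+4\kappa\|w\|_{S^c}. \tag{3}
$$

*Proof.* Put $\zeta_i=2\pi_0\pi_1\xi_i$. Hoeffding's lemma gives $\mathbb Ee^{a\zeta_i}\le e^{a^2/2}$. For a set $T$ of indices, define

$$
Z(T)=\max_{g\in E}\sum_{i\in T}(2\zeta_ig_i-g_i^2)=\|P_T\zeta\|^2,
$$

where $P_T$ is the orthogonal projection onto $\{g1_T:g\in E\}$. With $G$ an independent standard Gaussian vector,

$$
\mathbb Ee^{Z(T)/4}=\mathbb Ee^{\langle P_TG,\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|P_TG\|^2/4}\le2^{q/2}.
$$

Now let $T$ be a uniformly random subset, and fix $\zeta$ and $S$. The event $T\cap S=\emptyset$ has probability at least $2^{-m}$. Substituting the maximizer for $S^c$ shows that, given this event, $Z(T)$ has mean at least $Z(S^c)/2$. By Jensen's inequality,

$$
\mathbb E_Te^{Z(T)/4}\ge2^{-m}e^{Z(S^c)/8}.
$$

The left side does not depend on $S$. Hence $\mathbb E\exp(\max_SZ(S^c)/8)\le2^{m+q/2}$, and $\max_SZ(S^c)\le8(q+m+t)$ with probability at least $1-e^{-t}$.

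The first bound in (3) follows from $|\sum_{i\notin S}\zeta_ig_i|\le Z(S^c)^{1/2}\|g\|_{S^c}$ and $|g_i|\le(1-p)|\xi_ig_i|$.

For the second, let $N=|S^c|$. The conditions on $\kappa$ give $N\ge n/2$ and $\kappa\le\sqrt N/2$. The first bound yields

$$
N|\Delta|\le\Big|\sum_{i\notin S}w_i\Big|+\kappa\big(\|w\|_{S^c}+\sqrt N|\Delta|\big),
$$

and rearranging completes the proof. ∎

### A.2 Proof of Theorem 1

Put $\kappa_s=4\sqrt{D_s}/p$. We first show that, for any fixed $h$ with $V=V(h)<\infty$, with probability at least $1-\delta$,

$$
|\hat\theta_s-\theta|\le\frac{\kappa_s}{\sqrt n}\big(5\hat\sigma_s+10\sqrt V\big)\qquad\text{for all }s\le\bar s. \tag{4}
$$

The function $h$ need not be a sparse combination of the models.

Let $e_i=\psi_i(h)-\theta$ and $O=\{i:e_i^2>nV/L\}$. Apply Lemma 1 to $e_i/\sqrt{nV/L}$ with $b=t=L$. Outside an event of probability $3e^{-L}$,

$$
|O|\le m,\qquad\|e\|_{O^c}^2\le3nV,\qquad\Big|\sum_{i\notin O}e_i\Big|\le2\sqrt{nVL}. \tag{5}
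$$

These bounds are trivial when $V=0$.

For $J\subset\{1,\dots,k\}$ of size $s\le\bar s$, let $E_J$ be spanned by the sample evaluations of $\bar f_0-\bar h$ and of $\bar f_j-\bar f_0$, $j\in J$. Apply Lemma 2 with $q=s+1$, deletion size $2m$ and $t=2H_s+L$. These three numbers sum to at most $8D_s$, and $\kappa_s^2\le n/8$, so we may take $\kappa=\kappa_s$. The total failure probability is at most

$$
\sum_s\binom ks e^{-2H_s-L}\le e^{-L}\sum_{s\ge0}e^{-s}\le2e^{-L}.
$$

Thus (5) and all these instances of (3) hold with probability at least $1-\delta$.

Let $(\hat\theta_s,\hat\lambda,T)$ be the minimizer in Step 2. Its residuals $\hat e_i=\psi_i(f_{\hat\lambda})-\hat\theta_s$ sum to zero over $T^c$. Moreover,

$$
w:=e-\hat e=(\hat\theta_s-\theta)\mathbf 1+\xi g,\qquad g_i=(\bar f_{\hat\lambda}-\bar h)(X_i),
$$

and $g\in E_J$ for some $J$ of size $s$. Take $S=T\cup O$. By (5) and the Cauchy–Schwarz inequality on $T\setminus O$ and $O\setminus T$,

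$$
\Big|\sum_{i\notin S}e_i\Big|\le5\sqrt{nVL},\qquad\Big|\sum_{i\notin S}\hat e_i\Big|\le\sqrt{3nL}\,\hat\sigma_s,\qquad\|w\|_{S^c}\le\sqrt{3nV}+\sqrt n\,\hat\sigma_s.
$$

Substituting in (3) and using $\kappa_s\ge8\sqrt L$ proves (4).

**Part (i).** Fix $s\le\bar s$ and $\lambda\in\Lambda_s$ with $V_\lambda<\infty$. Take $h=f_\lambda$ and set $r=50\kappa_s\sqrt{V_\lambda/n}$. The choice $(\theta,\lambda,T)$ with $T\supset O$ is feasible in Step 2, so $\hat\sigma_s^2\le3V_\lambda$.

The half-width of $I_s$ is $16\kappa_s\hat\sigma_s/\sqrt n$. Since $21\sqrt3+10<50$, (4) gives $I_s\subset[\theta-r,\theta+r]$.

For $s'<s$, (4) shows that $I_{s'}$ intersects $[\theta-r,\theta+r]$. Projection onto $I_{s'}$ therefore maps $[\theta-r,\theta+r]$ into itself. Hence $\mathbb P(|\hat\theta_{\rm G}-\theta|>r)\le\delta$. The radius $r$ is deterministic, so we may take its infimum over $\lambda$ and $s$.

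**Part (ii).** Let $u_i=(1,\psi_i(f_0)-\theta,\dots,\psi_i(f_k)-\theta)^\top$, and define $u_i^\dagger$ with $h^\dagger$ in place of $f_0$. Markov's inequality, conditional on $\hat h$, gives $n^{-1}\sum_i\|u_i-u_i^\dagger\|^2=o_P(1)$. For every $b>0$,

$$
\max_{|T|\le m}\frac1n\sum_{i\in T}\|u_i^\dagger\|^2\le\frac{bm}n+\frac1n\sum_i\|u_i^\dagger\|^21\{\|u_i^\dagger\|^2>b\}.
$$

Since $m=o(n)$, letting $n\to\infty$ and then $b\to\infty$ shows that the left side is $o_P(1)$. Therefore $n^{-1}\sum_{i\notin T}u_iu_i^\top$ converges in probability to $\operatorname{diag}(1,\Sigma)$, uniformly over $|T|\le m$.

With $T=\emptyset$, this gives consistency of the sample covariance, so (1) applies. Each residual in Step 2 equals $(\theta-\vartheta,\lambda^\top)u_i$, and the limiting matrix is positive definite. Hence $\hat\sigma_s^2\ge V_{\lambda^\star}-o_P(1)$ for all $s$.

Apply (4) to the optimal combination of $h^\dagger,f_1,\dots,f_k$, for which $V=V_{\lambda^\star}>0$. With probability tending to one, each $I_s$ contains all points within $\kappa_s\hat\sigma_s/(2\sqrt n)$ of $\theta$. Since $\kappa_s\to\infty$ and $\hat\theta_{\rm H}-\theta=O_P(n^{-1/2})$, all the intervals contain $\hat\theta_{\rm H}$ with probability tending to one. ∎

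### A.3 Proof of Theorem 2

Write $H=H_s$.

#### A.3.1 Upper bound

If $H\le256\ell$, Theorem 1 gives the result. Otherwise set

$$
M=(H/\ell)^{1/4}\ge4,\qquad d=s+H/\log M,\qquad t=\log(13/\delta)\le3\ell.
$$

Then $M^3\ell=H/M\le d$, and $d$ has the order of the bracket in Theorem 2. Let $N=\lfloor n/2\rfloor$ and $I=\{N+1,\dots,2N\}$. Rescale outcomes and models so that $Nv=d$. It suffices to obtain error at most $Kd/N=K\sqrt{vd/N}$. The exceptional events below have total probability at most $13e^{-t}=\delta$.

**Step 1: centering.** Apply Theorem 1 to the first $N$ units. If $c$ is small, it gives $\bar\theta$ with $|\bar\theta-\theta|\le\sqrt v$, except with probability $e^{-t}$. From now on replace $Y_i(a)$ by $Y_i(a)-\bar\theta(a-\pi_0)$. This subtracts $\bar\theta$ from every score.

Fix $\lambda\in\Lambda_s$ with $V_\lambda\le v$, and let $e_i$ be its original centered scores. The residuals $u_i=Y_i-\bar f_\lambda(X_i)$ satisfy $|u_i|\le|e_i|+\sqrt v$. By Lemma 1 for the $e_i$,

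$$
\sum_{i\le2N}(1\wedge u_i^2)\le Kd.
$$

In particular, $O=\{i\le2N:|u_i|>1\}$ has size at most $Kd$.

**Step 2: a family of predictors.** Consider pairs $(J,T)$ with $J\subset\{1,\dots,k\}$, $|J|=s$ and $T\subset\{1,\dots,2N\}$. At time $i\in I$, the pair $(J,T)$ regresses $Y-\bar f_0(X)$ on $((\bar f_j-\bar f_0)(X))_{j\in J}$ by minimum-norm least squares, using the units of $T$ before $i$. Let $\hat y_i(J,T)$ be the resulting prediction of $Y_i$, and let $q_i(J,T)=1\wedge(Y_i-\hat y_i(J,T))^2$. We claim that, with $(J,T)$ uniformly distributed,

$$
W:=\mathbb E_{J,T}\,M^{-\sum_{i\in I}q_i(J,T)}\ge M^{-Kd}. \tag{6}
$$

Fix $J$ containing the foundation models used by $\lambda$. For $i\in T$, let $a_i$ be the leverage of unit $i$ among the units of $T$ up to and including $i$. Put $B(T)=\#\{i\in T\cap I:a_i>1/2\}$.

When $a_i<1$, adding unit $i$ increases the residual sum of squares by $(1-a_i)(Y_i-\hat y_i)^2$. If $T\cap O=\emptyset$, the final residual sum of squares is at most $\|u\|_T^2\le Kd$. In that case

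$$
\sum_{i\in T\cap I}q_i\le B(T)+Kd.
$$

Let $\mathbb E'$ denote averaging over $T$ given $T\cap O=\emptyset$, with the data fixed. The loss $q_i$ depends on $T$ only through its elements before $i$. Thus $\mathbb E'[q_i1\{i\in T\}]=\mathbb E'q_i/2$ for $i\notin O$, and

$$
\mathbb E'\sum_{i\in I}q_i\le2\mathbb E'B(T)+Kd. \tag{7}
$$

To bound $B(T)$, fix $T$ and reveal the order of its covariates backwards. Among its first $r$ units the leverages sum to at most $s$, so at most $2s$ of them exceed $1/2$. Given the unordered collection of these $r$ covariates and all later ones, the $r$th is uniform in the collection. Its leverage therefore exceeds $1/2$ with conditional probability at most $2s/r$.

If $T$ contains at least $N/4$ of the first $N$ units, this gives $\mathbb Ee^{B(T)/8}\le\exp(8s(e^{1/8}-1))\le e^{2s}$. The other sets $T$ form a fraction at most $e^{-N/8}$ of all sets, and always $B(T)\le N$. Hence $\mathbb E\,\mathbb E_Te^{B(T)/8}\le e^{3s}$.

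Except with probability $e^{-t}$, we thus have $\mathbb E_Te^{B(T)/8}\le e^{3s+t}$. Jensen's inequality then gives

$$
\mathbb E'B(T)\le8\log\big(2^{|O|}e^{3s+t}\big)\le Kd.
$$

By (7) and Jensen's inequality again, $W\ge e^{-H}2^{-|O|}M^{-Kd}$. This proves (6), because $H\le d\log M$.

**Step 3: the estimator.** For $i\in I$, let $\nu_i$ be the distribution of $\hat y_i(J,T)$ under weights proportional to $M^{-\sum_{j\in I,\,j<i}q_j(J,T)}$. It depends only on $X_i$ and the earlier observations. By telescoping,

$$
W=\prod_{i\in I}\int M^{-(1\wedge(Y_i-y)^2)}\,\nu_i(dy).
$$

Let $\bar q_i=\int(1\wedge(Y_i-y)^2)\,\nu_i(dy)$, and call $i$ a *miss* if $\nu_i([Y_i-1,Y_i+1])<1/M$. Since $M^{-x}\le1-x/2$ on $[0,1]$, the $i$th factor is at most $e^{-\bar q_i/2}$. At a miss it is at most $2/M\le M^{-1/2}$. So (6) implies

$$
\sum_{i\in I}\bar q_i\le Kd\log M,\qquad\#\{\text{misses}\}\le Kd. \tag{8}
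$$

The set $U_i=\{z:\nu_i([z-2,z+2])\ge1/M\}$ has Lebesgue measure at most $4M$, by Fubini's theorem. Let $m_i$ be the smallest median of $\nu_i$, and define

$$
F_i(y)=\int_{m_i}^y1_{U_i}(z)\,dz,\qquad\hat\theta=\bar\theta+\frac1N\sum_{i\in I}\xi_iF_i(Y_i).
$$

Each $F_i$ is nondecreasing and $1$-Lipschitz, with total variation at most $4M$. At least half the mass of $\nu_i$ is as far from $Y_i$ as $m_i$ is. Hence $F_i(Y_i)^2\le32M^2\bar q_i$.

**Step 4: fluctuation.** Given the earlier units and $(X_i,Y_i(0),Y_i(1))$, the mean of $\xi_iF_i(Y_i)$ is $b_i=F_i(Y_i(1))-F_i(Y_i(0))$.

Put $\gamma=p/(8M^3)$ and $z_i=\gamma\xi_iF_i(Y_i)$, so that $|z_i|\le1/2$. Because $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the running products of $\exp(\pm(z_i-\gamma b_i)-z_i^2)$ are supermartingales. Except with probability $2e^{-t}$, (8) therefore gives

$$
\Big|\sum_{i\in I}(\xi_iF_i(Y_i)-b_i)\Big|\le\gamma\sum_{i\in I}\xi_i^2F_i(Y_i)^2+\frac t\gamma\le K\Big(\frac{d\log M}M+M^3\ell\Big)\le Kd.
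$$

**Step 5: bias.** Given the first $N$ units, the effects $\tau_i=Y_i(1)-Y_i(0)$, $i\in I$, are i.i.d. with mean $\theta-\bar\theta$ and second moment at most $2v$. Lemma 1 gives

$$
\Big|\sum_{i\in I}\tau_i1\{|\tau_i|\le1\}-N(\theta-\bar\theta)\Big|\le Kd.
$$

Suppose $|\tau_i|\le1$. If $i$ is not a miss, then $[Y_i-1,Y_i+1]\subset U_i$, and this interval contains both potential outcomes. Hence $b_i=\tau_i$. At a miss, $|b_i-\tau_i|\le1$, and there are at most $Kd$ misses.

If $|\tau_i|>1$, then $|b_i|\le4M\wedge\tau_i^2$. By Lemma 1 for $\tau_i/(2\sqrt M)$, these terms sum to at most $4d+4Mt\le Kd$.

Thus $|\sum_{i\in I}b_i-N(\theta-\bar\theta)|\le Kd$. Together with Step 4, this proves $|\hat\theta-\theta|\le Kd/N$. ∎

#### A.3.2 Lower bound

We use Le Cam's two-point argument. Let $P_0,P_1$ be laws of the sample, possibly mixtures, with treatment effects $\theta_0,\theta_1$. Suppose an estimator has error greater than some $r<|\theta_1-\theta_0|/2$ with probability at most $\delta'$ under each. Then the *overlap* $\int\min(dP_0,dP_1)$ is at most $2\delta'$.

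**The term $\ell$.** Take all models to be zero and $X\sim\mathrm{Bernoulli}(\rho)$ with $\rho=\ell/(4n)$. For $\eta\in\{0,1\}$, let $Y(a)=\eta t(a-\pi_0)X$, where $t^2\rho=v$. The score is $\eta tX$, so $\theta=\eta t\rho$ and the variance is at most $v$. The overlap is at least $(1-\rho)^n\ge\sqrt\delta>2\delta$. Hence $r_s^2\ge v\ell/(16n)$.

**The remaining terms.** Now set

$$
M=\sqrt{e+H/\ell},\qquad q=\max\Big\{1,\Big\lfloor\frac{\log(k/s)}{\log(3M)}\Big\rfloor\Big\},\qquad d=sq.
$$

Then $c\,(s+H/\log(e+H/\ell))\le d\le H$. It suffices to prove $r_s^2\ge cvd/n$. By the previous paragraph, we may assume $d\ge K_0\ell$ for a large absolute constant $K_0$.

Split $\mathbb R^d$ into $s$ blocks of size $q$. If $q\ge2$, choose a $1/M$-net of the unit sphere in $\mathbb R^q$ with at most $(3M)^q\le k/s$ elements. If $q=1$, use the single vector $1$. For every block and every chosen vector, include the model that predicts their inner product in both arms. Set $f_0$ and any unused models to zero.

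Approximating each block by a multiple of a chosen vector gives the following. For every $\beta\in\mathbb R^d$ there is $\tilde\beta$ with $\|\beta-\tilde\beta\|\le\|\beta\|/M$ such that $\langle x,\tilde\beta\rangle=\bar f_\lambda(x)$ for some $\lambda\in\Lambda_s$.

Let $\rho=c_1d/n$, where $c_1\le1/100$ is a small absolute constant. Let $X=0$ with probability $1-\rho$, and otherwise let $X$ be uniform on $\{\pm d^{-1/2}\}^d$. For $\eta\in\{0,1\}$, put

$$
Y(a)=t\big(\langle X,\beta\rangle+\eta(a-\pi_0)1\{X\ne0\}\big),\qquad t^2\rho\Big(1+\frac4{\pi_0\pi_1}\Big)=v.
$$

Then $\theta=\eta t\rho$ and $\psi(f_\lambda)=t(\xi\langle X,\beta-\tilde\beta\rangle+\eta1\{X\ne0\})$. Hence $V_\lambda\le v$ whenever $\|\beta\|^2\le4M^2d$.

Draw $\beta\sim\mathcal N(0,M^2I_d)$. The last condition fails with probability at most $2^{d/2}e^{-d}\le\delta/2$. An estimator that is valid on the class therefore fails with probability at most $3\delta/2$ under either mixture.

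Let $G$ be the $N\times d$ matrix whose rows are the nonzero covariates. Markov's inequality gives $N\le10c_1d$ with probability at least $0.9$. By [25, Theorem 5.39], the least singular value of a $d\times N$ matrix of independent signs is at least $\sqrt d-K\sqrt N-z$ with probability at least $1-2e^{-cz^2}$, with absolute constants. Take $z=\sqrt d/4$, $c_1$ small and $K_0$ large. With probability at least $0.8$, both $N\le10c_1d$ and $GG^\top\succeq I_N/4$.

Given the covariates and treatments, the outcomes of these $N$ units, divided by $t$, are Gaussian with means $\eta(A_i-\pi_0)$ and covariance $M^2GG^\top$. All other outcomes are zero. On the event above, the squared Mahalanobis distance between the two hypotheses is $D^2\le4N/M^2\le40c_1\ell$.

Their Hellinger affinity is $e^{-D^2/8}$, and the overlap is at least half the squared affinity. The two mixtures thus have overlap at least $0.4\,\delta^{1/10}$, which exceeds $3\delta$ for $\delta\le1/10$. We conclude that $r_s\ge t\rho/2\ge c\sqrt{vd/n}$. ∎

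### A.4 Proof of Theorem 3

Write $C=C_\pi>2$ and $\sigma=\sqrt{1-p}$. Both bounds come from the identity

$$
p+(1-p)x^2-\frac{1+x}C=(1-\sigma-\sigma x)^2. \tag{9}
$$

#### A.4.1 Lower bound

By symmetry between the arms, assume $\pi_0=p$. Let $x=(1-\sigma)/\sigma\in(0,1)$, so that (9) vanishes, and let $b=\sqrt{1-x^2}$. Fix $\eta\in(0,1)$ and define $\rho$ by $\rho p(1-x)=(1-\eta)\ell/n$.

Under $P_\pm$, let $X\sim\mathrm{Bernoulli}(\rho)$, $Y(1)=0$ and $Y(0)=-tXZ$. Here $Z\in\{-1,1\}$ is independent of $X$ and has mean $\pm b$. Then $\theta_\pm=\pm\rho tb$.

Let $f_0$ and $f_1$ be the true outcome regressions under $P_+$ and $P_-$, and let any further models equal $f_0$. Under either law, the score of the correct model has second moment

$$
\rho t^2\Big(b^2+\frac{x^2}p\Big)=\rho t^2\,\frac{p+(1-p)x^2}{p}=\rho t^2\,\frac{1+x}{pC}.
$$

Choose $t$ to make this equal to $v$. Then $\theta_\pm^2=Cv\rho p(1-x)=(1-\eta)Cv\ell/n$.

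The laws of one observation differ only when $X=1$ and $A=0$. Their Hellinger affinity is $\alpha=1-\rho p(1-x)$. Let $R$ be the probability measure $\sqrt{dP_+dP_-}/\alpha$, and let $S_n$ be the log-likelihood ratio of the sample.

Under $R^n$, $S_n$ is a sum of independent, bounded, symmetric terms, each nonzero with probability $O(\ell/n)$. Hence $\mathbb E_{R^n}|S_n|=O(\sqrt\ell)$. By Jensen's inequality, the overlap of the two sample laws is

$$
\alpha^n\,\mathbb E_{R^n}e^{-|S_n|/2}\ge\exp\{-(1-\eta+o(1))\ell\},
$$

which eventually exceeds $2\delta$. The two-point argument gives $r_s\ge\sqrt{(1-\eta)Cv\ell/n}$, and $\eta$ is arbitrary. ∎

#### A.4.2 A two-point Jensen inequality

Define

$$
\Gamma(z)=\max_{0<w\le1}\Big(w-\frac{w^2z^2}C\Big)=\begin{cases}1-z^2/C,&z^2\le C/2,\\ C/(4z^2),&z^2>C/2.\end{cases}
$$

This function is not concave, but it satisfies Jensen's inequality for the two-point distributions that we need.

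**Lemma 3.** *For every $g\in\mathbb R$, $\mathbb E\,\Gamma(1+\xi g)\le\Gamma(1)=1-1/C$.*

*Proof.* Let $z=1+\xi g$, and let $w\in(0,1]$ attain the maximum defining $\Gamma(z)$. Both are functions of $A$. The Cauchy–Schwarz inequality gives $1=(\mathbb Ez)^2\le\mathbb E[w^2z^2]\,\mathbb E[w^{-2}]$. Therefore

$$
\mathbb E\Gamma(z)\le1-\frac1C-\frac{\Phi(w)}C,\qquad\Phi(w)=\frac1{\mathbb E[w^{-2}]}-1+C(1-\mathbb Ew).
$$

It remains to show $\Phi(w)\ge0$. Write $w=t\tilde w$ with $\max\tilde w=1$ and $t\le1$. The derivative of $\Phi(t\tilde w)$ in $t$ is $2t/\mathbb E[\tilde w^{-2}]-C\,\mathbb E\tilde w$. It is negative, since $1/\mathbb E[\tilde w^{-2}]\le(\mathbb E\tilde w)^2\le\mathbb E\tilde w$ and $C>2$.

So we may take $t=1$. Then $w$ equals some $x\in(0,1]$ with probability $q\in\{\pi_0,\pi_1\}$ and equals $1$ otherwise. Consequently

$$
\Phi(w)=q(1-x)\Big(C-\frac{1+x}{q+(1-q)x^2}\Big).
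$$

This is nonnegative by (9), because $q+(1-q)x^2\ge p+(1-p)x^2$. ∎

Now set

$$
\mu(g)=\pi_0\pi_1\big[\Gamma(1+g/\pi_1)-\Gamma(1-g/\pi_0)\big],\qquad u(g,\xi)=\Gamma(1)+\mu(g)\xi.
$$

Checking the two values of $A$ gives $\mu(g)\xi=\Gamma(1+\xi g)-\mathbb E\Gamma(1+\xi g)$. By Lemma 3,

$$
u(g,\xi)\ge\Gamma(1+\xi g)>0. \tag{10}
$$

Also, $u$ is continuous in $g$ and tends to $\Gamma(1)$ as $|g|\to\infty$. Hence $c\le u\le2$. The function $\mu$ has bounded variation and a bounded Lipschitz derivative, and $\mu(0)=0$.

#### A.4.3 Upper bound

Fix $\eta\in(0,1)$, and set

$$
L=(1+\eta)\ell,\qquad\gamma=\sqrt{CL/(nv)},\qquad m=\lceil(2C+1)L\rceil.
$$

For $J\subset\{1,\dots,k\}$ with $|J|\le2s$, let $G_i=((\bar f_j-\bar f_0)(X_i))_{j\in J}$ and $E_J=\{(G_i^\top\beta)_{i\le n}:\beta\in\mathbb R^J\}$. There are $e^{o(\ell)}$ such sets $J$. Define

$$
\mathcal G_J=\{g\in E_J:\|g\|_{S^c}\le\ell\text{ for some }|S|\le2m\},\qquad\mathcal G=\bigcup_J\mathcal G_J.
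$$

For a candidate $(\vartheta,\lambda)\in\mathbb R\times\Lambda_s$, put

$$
x_i=\gamma(\psi_i(f_\lambda)-\vartheta),\qquad Q_i^\pm(g)=\frac{(1\pm x_i)^2}C+u(g_i,\xi_i).
$$

We *accept* the candidate if

$$
\sum_i(1\wedge x_i^2)\le m\quad\text{and}\quad\prod_iQ_i^\pm(g)\le e^{2L+1}\ \text{ for both signs and all }g\in\mathcal G. \tag{11}
$$

The estimator is the midpoint of the infimum and supremum of the accepted values of $\vartheta$, or zero if this is undefined. The conditions are semialgebraic in the observed outcomes and predictions, so the estimator is measurable. We show that $\theta$ is accepted and that all accepted values are close together.

**Step 1: a net whose size does not depend on $n$.** Fix the covariates and $J$. Choose $2m+1$ disjoint sets of indices successively. At each stage, take from the remaining $G_i$ a basis of their span with maximal volume. Let $B$ be the union of these sets. Since $s=o(\ell)$, we have $|B|=O(\ell^2)$.

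By Cramer's rule, each $G_i$ with $i\notin B$ has coefficients in $[-1,1]$ in each of these bases. For $g\in\mathcal G_J$ with exceptional set $S$, one of the bases is disjoint from $S$. Hence $|g_i|\le\sqrt{2s}\,\ell$ for all $i\notin B$, and

$$
\|g\|_{B^c}\le\ell+2\sqrt{ms}\,\ell=O(\ell^2). \tag{12}
$$

We can partition $\mathcal G_J$ into $\ell^{O(s)}$ classes such that any $g,g^\circ$ in one class satisfy

$$
\max_{i\in B}|\mu(g_i)-\mu(g_i^\circ)|\le\ell^{-3},\qquad\|g-g^\circ\|_{B^c}\le\ell^{-3}. \tag{13}
$$

For the first condition, cut the real line into $O(\ell^3)$ intervals on which $\mu$ varies by at most $\ell^{-3}$. Doing this for each $i\in B$ gives $O(\ell^5)$ hyperplanes in dimension at most $2s$, which have $\ell^{O(s)}$ sign patterns. For the second, use (12) and the volume bound for covering a ball in dimension at most $2s$.

Choose one representative from each class and each $J$. The resulting set $\mathcal N$ depends only on the covariates and has at most $(k\ell)^{O(s)}=e^{o(\ell)}$ elements.

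Apply Lemma 2 to every $E_J$ and to every $\{g1_{B^c}:g\in E_J\}$, with deletion size $2m$ and $t=2\ell$. Outside an event of probability $o(\delta)$, (3) holds for all these spaces with $\kappa=O(\sqrt\ell)$. We work on the complement of that event.

**Step 2: the truth is accepted.** Consider $(\theta,\lambda)$ with $\lambda\in\Lambda_s$ and $V_\lambda\le v$. By Lemma 1, the first condition in (11) fails with probability at most $3e^{-L}=o(\delta)$.

Given the covariates, the mean of $\prod_iQ_i^\pm(g^\circ)$ for $g^\circ\in\mathcal N$ is

$$
\prod_i\mathbb E\big[(1\pm x_i)^2/C+\Gamma(1)\mid X_i\big].
$$

This does not depend on $g^\circ$, and its expectation is $(1+\gamma^2V_\lambda/C)^n\le e^L$. By Markov's inequality and a union bound, $\prod_iQ_i^\pm(g^\circ)\le e^{2L}$ for all $g^\circ\in\mathcal N$, except with probability $e^{-L+o(\ell)}=o(\delta)$.

Let $g\in\mathcal G_J$ have representative $g^\circ$, and put $w_i=\mu(g_i^\circ)-\mu(g_i)$. By (13), $\|w\|=O(\ell^{-2})$ and $\sum_{i\in B}|w_i|=O(\ell^{-1})$. For $i\notin B$,

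$$
w_i=\mu'(0)(g_i^\circ-g_i)+O\big((|g_i|+|g_i^\circ|)\,|g_i^\circ-g_i|\big).
$$

The remainders sum to $O(\ell^{-1})$ by (12) and (13). The linear terms, weighted by $\xi_i$, sum to $O(\ell^{-5/2})$ by (3). Thus $\sum_i\xi_iw_i=O(\ell^{-1})$.

Since $Q_i^\pm\ge c$, we have $|1/Q_i^\pm(g)-1|\le K((1\wedge|x_i|)+(1\wedge|g_i|))$. The vector of these quantities has norm $O(\ell)$. A Taylor expansion now gives

$$
\sum_i\log\frac{Q_i^\pm(g^\circ)}{Q_i^\pm(g)}=\sum_i\xi_iw_i+\sum_i\xi_iw_i\Big(\frac1{Q_i^\pm(g)}-1\Big)+O(\|w\|^2)=O(\ell^{-1}),
$$

uniformly in $g$. Hence $(\theta,\lambda)$ is accepted with probability $1-o(\delta)$.

**Step 3: localization.** Let $(\vartheta,\lambda)$ and $(\vartheta',\lambda')$ be accepted, with $\vartheta'\ge\vartheta$ and scaled residuals $x_i,x_i'$. Then

$$
\frac{x_i-x_i'}2=\varepsilon+\xi_ig_i,\qquad\varepsilon=\frac\gamma2(\vartheta'-\vartheta),\qquad g_i=\frac\gamma2(\bar f_{\lambda'}-\bar f_\lambda)(X_i),
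$$

and $g$ lies in some $E_J$. Let $S=\{i:\max(|x_i|,|x_i'|)>1\}$. By (11), $|S|\le2m$ and $\|\varepsilon\mathbf 1+\xi g\|_{S^c}\le\sqrt m$.

The second bound in (3) gives $\varepsilon=O(\sqrt{\ell/n})=o(1)$, and therefore $\|g\|_{S^c}=O(\sqrt\ell)$. For large $\ell$ it follows that

$$
g\in\mathcal G,\qquad\sum_i(1\wedge|g_i|)\le2m+O(\sqrt{n\ell})=o(n). \tag{14}
$$

**Step 4: the sharp bound.** For $u>0$, define

$$
\omega(u,z)=\begin{cases}u+z^2/C,&z^2\le Cu,\\ 2|z|\sqrt{u/C},&z^2>Cu.\end{cases}
$$

If $a+a'=2z$, then $aa'\le z^2$, and so

$$
\Big(\frac{a^2}C+u\Big)\Big(\frac{a'^2}C+u\Big)=\Big(u-\frac{aa'}C\Big)^2+\frac{4uz^2}C\ge\omega(u,z)^2. \tag{15}
$$

The function $\omega$ is increasing in $u$, and it is $2$-Lipschitz in $z$ when $u\le2$. Direct substitution gives $\omega(\Gamma(z),z)=1$.

Put $u_i=u(g_i,\xi_i)$ and $z_i=1+\xi_ig_i$. By (10), $\omega(u_i,z_i)\ge1$. Hence $\omega(u_i,z_i+\varepsilon)\ge1-2\varepsilon$ for every $i$.

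At $g_i=\varepsilon=0$, the inequality $z_i^2<Cu_i$ is strict because $C>2$. So when $|g_i|$ and $\varepsilon$ are below a small constant, the first formula for $\omega$ applies at both $z_i$ and $z_i+\varepsilon$. It gives $\omega(u_i,z_i+\varepsilon)\ge1+2z_i\varepsilon/C$. The two bounds combine into

$$
\omega(u_i,z_i+\varepsilon)\ge1+\frac{2\varepsilon}C\big(1-K(1\wedge|g_i|)\big). \tag{16}
$$

Apply (15) with $a=1+x_i$ and $a'=1-x_i'$, whose average is $z_i+\varepsilon$. Use (11) with the plus sign for the first candidate and the minus sign for the second. By (14), (16) and $\varepsilon=o(1)$,

$$
2L+1\ge\sum_i\log\omega(u_i,z_i+\varepsilon)\ge(1-o(1))\frac{2n\varepsilon}C.
$$

Therefore, uniformly over pairs of accepted candidates,

$$
\frac{\vartheta'-\vartheta}2=\frac\varepsilon\gamma\le(1+o(1))\sqrt{\frac{CvL}n}.
$$

With probability $1-o(\delta)$, the value $\theta$ is accepted, and the midpoint is then within this distance of $\theta$. All bounds are uniform over the distributions and the models. Since $L=(1+\eta)\ell$ and $\eta$ is arbitrary, the theorem follows. ∎
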